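# Switching between two Brownian motions: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent Brownian motions, each absorbed at the ends of an interval, share one clock, and a controller divides the time between them. When the pair reaches the boundary of its rectangle, the controller receives a continuous payoff $f$. Mandelbaum, Shepp and Vanderbei found the value function and an optimal strategy when, on each face, $f$ is either linear or twice continuously differentiable and strictly concave. We give a shorter proof under the same hypotheses. On the boundary, $f$ is a bilinear function minus a positive mixture of "tents," and one strategy minimizes the expectation of all these tents at once. This gives a single formula for the value function, however many faces are concave. No derivatives have to be matched, and no strategies have to be spliced together.

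## 1. Introduction

Let $B^1$ and $B^2$ be independent Brownian motions on $[0,a_1]$ and $[0,a_2]$, absorbed at the endpoints and defined relative to independent right-continuous filtrations $\mathcal F^1,\mathcal F^2$. The pair starts from a point $x$ of $D=[0,a_1]\times[0,a_2]$. For $s=(s_1,s_2)\in\mathbb R_+^2$, write $B(s)=(B^1_{s_1},B^2_{s_2})$, and let $\mathcal F_s$ be $\mathcal F^1_{s_1}\otimes\mathcal F^2_{s_2}$ augmented by the null sets. By independence, this filtration is again right-continuous. Inequalities between pairs are read coordinatewise.

A *switching strategy* is a process $T(t)=(T_1(t),T_2(t))$, $t\ge0$, with nonnegative, nondecreasing components, such that

$$T_1(t)+T_2(t)=t,\qquad \{T(t)\le s\}\in\mathcal F_s\quad\text{for all } s,t. \tag{1.1}$$

These are the optional increasing paths of Walsh [8]. The switched process is $X(t)=B(T(t))$. It leaves the interior $D^\circ$ at a time $\tau$ no greater than the sum of the two absorption times.

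Throughout, $f$ is a continuous function on $\partial D$. On each of the faces $F_W,F_S,F_E,F_N$ it is either linear or *strongly concave*, meaning $C^2$ and strictly concave. We apply the same two adjectives to the faces.

**Problem.** Compute

$$v(x)=\sup_T\mathbb E_x f(X(\tau)), \tag{1.2}$$

and find a strategy that attains the supremum.

This problem was solved by Mandelbaum, Shepp and Vanderbei [4]. Vanderbei [7] went on to treat certain payoffs for more than two Brownian motions. Cairoli and Dalang [1] solved the random walk version for arbitrary boundary data; see also [2], which we have not been able to consult. A related allocation problem is solved by smooth pasting in [3].

The proof in [4] builds a candidate for $v$ region by region. It then compares derivatives across the interfaces, separately for two, three and four concave faces. The optimal strategy comes from running maxima, a lemma excluding simultaneous jumps, and a splicing argument. Two further derivative computations settle the geometry when all four faces are concave.

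Here the candidate is written as $b-K$, where $b$ is bilinear and $K$ is a positive mixture of products $\ell_1(x_1)^+\ell_2(x_2)^+$ with $\ell_1,\ell_2$ affine. Tanaka's formula deals with each product. The only calculation needed to verify the candidate is the one-variable check that $b-K=f$ on each face. One ordinary differential equation argument produces the strategy on all of $D$. The two geometric computations become unnecessary, because their conclusions can be read off from $v$.

Several ingredients are borrowed. The switching curves, the three cases and the circuit used to find the central rectangle come from [4]. The integral (2.3) is modeled on Whittle's product formula for multi-armed bandits [10]; see [5] for continuous time. Optimizing at every level of an index simultaneously is also an idea from bandit theory, as in Weber [9]. Lemma 7 adapts the classical construction of an extremal solution of a differential equation by monotone approximation.

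## 2. The main results

We describe the curves first, then a partition of $D$, and then the solution. All proofs are in Section 3.

### 2.1. Switching curves

At a corner $c\in\{SW,SE,NE,NW\}$ we use *local coordinates*, in which $x_1$ and $x_2$ are the horizontal and vertical distances from $c$. In these coordinates, put $\gamma_1(r)=f(r,0)$, $\gamma_2(r)=f(0,r)$ and

$$\Gamma_i(z)=\int_0^z r\,|\gamma_i''(r)|\,dr. \tag{2.1}$$

Thus $\Gamma_i$ vanishes for a linear face and is strictly increasing for a strongly concave one. If at least one face at $c$ is strongly concave, the *switching curve* from $c$ is

$$C_c=\{x\in D:\Gamma_1(x_1)=\Gamma_2(x_2)\}.$$

When one of the two faces is linear, $C_c$ is that face. When both are strongly concave, $C_c$ is the strictly monotone arc

$$\xi(u)=\big(\Gamma_1^{-1}(u),\Gamma_2^{-1}(u)\big),\qquad 0\le u\le\min_i\Gamma_i(a_i). \tag{2.2}$$

Either way, it runs from $c$ to a face not containing $c$.

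### 2.2. The partition

The curves from the two ends of a strongly concave face meet at most once, by monotonicity. We call the meeting point $W$, $S$, $E$ or $N$, after the face. The *depth* $d_W$, $d_S$, $d_E$ or $d_N$ of the face is its distance from this point. The depth is $\infty$ if the curves do not meet, and a linear face has depth $0$.

We now divide $D$ into closed rectangles. A *corner rectangle* $R_c$ has $c$ as one vertex and a point $p^c\in C_c$ as the opposite vertex.

**Case 1: $d_W+d_E\le a_1$.** Take the vertical strip $\Sigma=[d_W,a_1-d_E]\times[0,a_2]$, which may be a segment. Its *ends* are its sides on $F_S$ and $F_N$. If $F_W$ is strongly concave, fill the space to the left of $\Sigma$ with the corner rectangles given by $p^{SW}=p^{NW}=W$. Do the same on the right with $E$ if $F_E$ is strongly concave. Such a rectangle is degenerate exactly when the horizontal face at its corner is linear, and then we discard it.

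**Case 2: $d_S+d_N\le a_2$.** Proceed as in Case 1 with the coordinates exchanged, so that $\Sigma$ is horizontal. If both cases apply, either partition may be used.

**Case 3: neither inequality holds.** Here the partition is given by the next proposition. Let $A_c$ be the arc of $C_c$ between the meeting points of the two faces at $c$. For example, $A_{SW}$ joins $S$ to $W$.

**Proposition 1.** *In Case 3, all four faces are strongly concave, and $W,S,E,N$ exist and lie in $D^\circ$. There is a nondegenerate rectangle $Q$, with sides parallel to the axes, whose four vertices can be labeled $p^c$ so that $p^c\in A_c$. Any such $Q$ tiles $D$ together with the four resulting corner rectangles.*

```
+------+-------------+
|      |    R_NE     |
| R_NW +------+------+
|      |  Q   |      |
+------+------+ R_SE |
|    R_SW     |      |
+-------------+------+
```

*Fig. 1. The partition in Case 3, up to an exchange of coordinates.*

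In every case, corner rectangles occur only where two strongly concave faces meet, so $p^c=\xi(u_c)$ for some $u_c>0$. The partition also has the following property.

> **(P)** Every strongly concave face is covered, with overlaps only at endpoints, by segments of two kinds: sides of a rectangle $R_c$ that issue from its corner $c$, and ends of the strip.

The curve $C_c$ cuts $R_c$ into two closed pieces. We call the piece below the curve, in local coordinates, a *vertical piece*, and the other a *horizontal piece*. The strip counts as a vertical piece in Case 1 and as a horizontal piece in Case 2. Let $V$ be the interior of the union of the vertical pieces, and $H$ the interior of the union of the horizontal pieces. These are disjoint open subsets of $D^\circ$.

A strategy is *vertical on $V$* if, almost surely, $T_1$ is constant on every time interval that $X$ spends in $V$. It is *horizontal on $H$* if the same holds for $T_2$ and $H$.

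### 2.3. The solution

For each corner rectangle define, in local coordinates and on all of $D$,

$$K_c(x)=\int_0^{u_c}\Big(1-\frac{x_1}{\xi_1(u)}\Big)^{+}\Big(1-\frac{x_2}{\xi_2(u)}\Big)^{+}du. \tag{2.3}$$

In Case 1 define also, in the original coordinates and with $f_{11}=\partial^2f/\partial x_1^2$,

$$K_\Sigma(x)=\int_{d_W}^{a_1-d_E}(r-x_1)^+\Big[\Big(1-\frac{x_2}{a_2}\Big)|f_{11}(r,0)|+\frac{x_2}{a_2}\,|f_{11}(r,a_2)|\Big]dr. \tag{2.4}$$

In Case 2 exchange the coordinates in (2.4), and in Case 3 put $K_\Sigma=0$. Let $K=K_\Sigma+\sum_cK_c$. Finally, let $b$ be the bilinear function (a linear combination of $1,x_1,x_2,x_1x_2$) that equals $f+K$ at the four corners.

**Theorem 2.** *Let $f$ be continuous on $\partial D$ and linear or strongly concave on each face. Then*

$$v=b-K\quad\text{on }D. \tag{2.5}$$

*Every strategy that is vertical on $V$ and horizontal on $H$ is optimal, and such a strategy exists.*

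In particular, the controller has a free choice inside $Q$. The piecewise description of $v$ given in [4] follows from (2.5).

**Corollary 3.** (i) *In Cases 1 and 2, $v$ on $\Sigma$ is the linear interpolation of $f$ between the two ends.*

(ii) *In Case 3, $v$ is bilinear on $Q$. On the four closed segments that separate the tiles in Figure 1, $v$ is the only function that is linear along each segment and equals $f$ where the segments reach $\partial D$.*

(iii) *On $R_c$, in local coordinates, $v$ is linear in $x_2$ below $C_c$ and linear in $x_1$ above it. For $0<u\le u_c$, its value $\theta(u)=v(\xi(u))$ on the curve is given by*

$$\frac{\theta(u)}{\xi_1(u)\xi_2(u)}=\frac{v(p^c)}{p^c_1p^c_2}+\int_u^{u_c}\Big(\frac{\gamma_2(\xi_2)}{\xi_1^2\xi_2}\,d\xi_1+\frac{\gamma_1(\xi_1)}{\xi_1\xi_2^2}\,d\xi_2\Big), \tag{2.6}$$

*where $v(p^c)$ is supplied by* (i) *or* (ii).

**Corollary 4.** (i) *If some face is strongly concave, the inequalities defining Cases 1 and 2 cannot both be strict.*

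(ii) *In Case 3, the rectangle $Q$ of Proposition 1 is unique.*

**Remark.** These statements contain Theorems 3–7 of [4], where the function in Corollary 3(iii) is called a sweep.

- Theorem 3 is the case in which only $F_S$ and $F_W$ are strongly concave. The partition is then one corner rectangle and a strip.
- Theorem 4 is Case 2 when $F_N$ is the only linear face.
- Theorem 5 is Corollary 4(i).
- Theorem 6 is Proposition 1 together with Corollary 4(ii).
- Theorem 7 is Case 3 of Theorem 2 and Corollary 3.

**Example.** On the unit square, let $f$ be $r(1-r)$ along $F_S$ and $F_W$, and zero on the other faces. Then $\xi(u)=(\sqrt u,\sqrt u)$, $u_{SW}=1$ and $b=(1-x_1)(1-x_2)$. With $m=\max(x_1,x_2)>0$, formula (2.5) becomes

$$v(x)=(x_1+x_2)(1-m)+2x_1x_2\log m .$$

## 3. Proofs

Given a strategy $T$, martingales in $t$ are taken relative to the filtration

$$\mathcal F_{T(t)}=\{A: A\cap\{T(t)\le s\}\in\mathcal F_s\text{ for all }s\}.$$

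We need one instance of two-parameter optional sampling [8], and we recall its usual proof.

**Proposition 5.** *For every strategy and every bilinear $g$, the process $g(X)$ is a bounded continuous martingale. In particular, $X_1$ and $X_2$ are martingales with $\langle X_1,X_2\rangle=0$.*

**Proof.** Fix an integer $k$ and put $Z=g(B(k,k))$. By independence, $g(B(s))=\mathbb E_x[Z\mid\mathcal F_s]$ for $s\le(k,k)$. For $t\le k$, let $\sigma_n$ be $T(t)$ rounded up to the grid $2^{-n}\mathbb Z^2$. If $A\in\mathcal F_{T(t)}$, then $A\cap\{\sigma_n=s\}\in\mathcal F_s$. Summing over $s$ gives $\mathbb E_x[g(B(\sigma_n));A]=\mathbb E_x[Z;A]$. Since $B$ is continuous and adapted, $X(t)$ is $\mathcal F_{T(t)}$-measurable, and letting $n\to\infty$ yields $g(X(t))=\mathbb E_x[Z\mid\mathcal F_{T(t)}]$. ∎

### 3.1. Two lemmas

A *tent* is a function $h(x)=\ell_1(x_1)^+\ell_2(x_2)^+$, where $\ell_1$ and $\ell_2$ are affine and nonconstant. Its *vertical crease* is the possibly empty segment $\{x\in D^\circ:\ell_1(x_1)=0<\ell_2(x_2)\}$. Its *horizontal crease* is defined symmetrically. In both lemmas, $V$ and $H$ may be any disjoint open subsets of $D^\circ$.

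**Lemma 6.** *For every tent $h$ and every strategy, $\mathbb E_xh(X(\tau))\ge h(x)$. Equality holds if the vertical crease lies in $V$, the horizontal crease lies in $H$, and the strategy is vertical on $V$ and horizontal on $H$.*

**Proof.** Put $Y_i=\ell_i(X_i)^+$. Tanaka's formula [6, Chapter VI, §1] states that

$$dY_i=\ell_i'\,\mathbf 1_{\{Y_i>0\}}\,dX_i+dL_i,$$

where $L_i$ is continuous and nondecreasing, and $dL_i$ is carried by $\{t:\ell_i(X_i(t))=0\}$. On any interval where $X_i$ is constant, $\langle X_i\rangle$ is constant. Hence so are the stochastic integral and $L_i$.

Proposition 5 gives $\langle Y_1,Y_2\rangle=0$. Integrate $Y_1Y_2$ by parts. The martingale terms are integrals of bounded processes against bounded martingales, so they have mean zero at $\tau$. Therefore

$$\mathbb E_xh(X(\tau))-h(x)=\mathbb E_x\int_0^\tau\big(Y_2\,dL_1+Y_1\,dL_2\big)\ge0. \tag{3.1}$$

Before $\tau$, the measure $Y_2\,dL_1$ is carried by the times when $X$ is on the vertical crease. Under the stated conditions, these times lie in the open set $\{t:X(t)\in V\}$. That set is a countable union of intervals on each of which $X_1$, and hence $L_1$, is constant. So the first integral in (3.1) vanishes, and by symmetry so does the second. ∎

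**Lemma 7.** *There is a strategy that is vertical on $V$ and horizontal on $H$.*

**Proof.** Fix the two Brownian paths, and let $U=\{s\in\mathbb R_+^2:B(s)\in V\}$. This set is open in the quadrant. The functions

$$\phi_n(s)=\min\{1,\;n\operatorname{dist}(s,U)\},$$

with $\phi_n=1$ if $U$ is empty, are Lipschitz in $s$ and nondecreasing in $n$. Let $y_n$ solve

$$y_n'(t)=\phi_n\big(y_n(t),\,t-y_n(t)\big),\qquad y_n(0)=0, \tag{3.2}$$

and put $T^n(t)=(y_n(t),t-y_n(t))$. We have $0\le y_n'\le1$, and the comparison theorem for scalar equations gives $y_n\le y_{n+1}$. Hence $T^n$ converges locally uniformly to a path $T$ whose components are nonnegative, nondecreasing and sum to $t$.

If $B(T(t))\in V$, then $T^n(r)\in U$ for all $r$ in a neighborhood of $t$ and all large $n$. There $y_n'=0$, so $T_1$ is constant near $t$. If $B(T(t))\in H$, then $T(t)$ is at positive distance from $U$. Now $y_n'=1$ on a neighborhood of $t$ for all large $n$, so $T_2$ is constant near $t$.

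It remains to check the measurability condition in (1.1). Write $s+\varepsilon$ for $(s_1+\varepsilon,s_2+\varepsilon)$. The variable $\phi_n(s)$ is $\mathcal F_{s+1/n}$-measurable, since it is determined by which rational points within $1/n$ of $s$ belong to $U$. Because $T^n$ is nondecreasing, the event $\{T^n(t)<s\}$ is unchanged when $\phi_n(\cdot)$ is replaced by $\phi_n(\cdot\wedge s)$ in (3.2). Picard iteration then shows that this event is in $\mathcal F_{s+1/n}$. Consequently, for every $j\ge1$,

$$\{T(t)\le s\}=\bigcap_{k\ge j}\,\liminf_{n\to\infty}\,\{T^n(t)<s+1/k\}\in\mathcal F_{s+2/j}.$$

By right-continuity, the event is in $\mathcal F_s$. ∎

### 3.2. The partition

**Proof of Proposition 1.** Suppose that $d_W\ge a_1$. Then $C_{SW}$ and $C_{NW}$ both reach $F_E$ without crossing. So, for some $z$, the first lies in $\{x_2\le z\}$ and the second in $\{x_2\ge z\}$. If $F_S$ is strongly concave, $C_{SE}$ must meet $C_{SW}$ on its way to $F_W\cup F_N$, and so $d_S\le z$. This inequality is trivial if $F_S$ is linear. Likewise $d_N\le a_2-z$, and we are in Case 2.

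By this argument and its symmetric versions, Case 3 forces $d_W,d_E<a_1$ and $d_S,d_N<a_2$. Since $d_W+d_E>a_1$ and $d_S+d_N>a_2$, all four depths are positive. Thus all faces are strongly concave, the four curves are strictly monotone, and the meeting points are interior.

The Case 3 inequalities now read $E_1<W_1$ and $N_2<S_2$. Exchanging the coordinates if necessary, we may assume $W_1\le S_1$. Apply the monotonicity of $C_{SE}$, $C_{NE}$, $C_{NW}$ and $C_{SW}$ in turn. This gives successively $S_2<E_2$, $N_1<E_1$, $W_2<N_2$ and $W_1<S_1$. Hence

$$N_1<E_1<W_1<S_1,\qquad W_2<N_2<S_2<E_2. \tag{3.3}$$

Any four points $p^c\in A_c$ therefore satisfy

$$p^{NW}_2\le N_2<S_2\le p^{SE}_2,\qquad p^{NE}_1\le E_1<W_1\le p^{SW}_1. \tag{3.4}$$

Following [4], start on $A_{NW}$ and move horizontally to $A_{SW}$, vertically to $A_{SE}$, horizontally to $A_{NE}$ and vertically back to $A_{NW}$. At each move, (3.3) shows that the range of the preserved coordinate on the first arc is contained in its range on the second. We obtain a continuous map of $A_{NW}$ into itself, which has a fixed point by the intermediate value theorem. The resulting closed circuit bounds a rectangle $Q$, nondegenerate by (3.4).

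Now let $Q=[\alpha,\alpha']\times[\beta,\beta']$ be any rectangle as in the statement. By (3.4), $p^{NW}$ is a bottom vertex, $p^{SE}$ a top vertex, $p^{NE}$ a left vertex and $p^{SW}$ a right vertex. If $p^{NW}$ were also a right vertex, it would have the same abscissa as $p^{SW}$, and both would equal $W$. This is impossible, so $p^{NW}=(\alpha,\beta)$, which determines the other three labels. The corner rectangles are thus

$$[0,\alpha]\times[\beta,a_2],\quad[0,\alpha']\times[0,\beta],\quad[\alpha',a_1]\times[0,\beta'],\quad[\alpha,a_1]\times[\beta',a_2],$$

as in Figure 1. ∎

### 3.3. The solution

**Proof of Theorem 2.** We first show that

$$f=b-K\quad\text{on }\partial D. \tag{3.5}$$

Work in local coordinates at $c$, and let $\varphi=\Gamma_2^{-1}\circ\Gamma_1$, whose graph is $C_c$. The substitution $u=\Gamma_1(r)$ turns (2.3) into

$$K_c(x)=\int_0^{p^c_1}(r-x_1)^+\,|\gamma_1''(r)|\,\Big(1-\frac{x_2}{\varphi(r)}\Big)^{+}dr. \tag{3.6}$$

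Set $x_2=0$. Along this face $K_c$ is $C^1$, and its second derivative is $-\gamma_1''$ for $x_1<p_1^c$ and $0$ for $x_1>p_1^c$. The symmetric statement holds on the other face at $c$, and $K_c$ vanishes on the remaining two faces.

Similarly, $K_\Sigma$ is $C^1$ along the two faces containing the ends of the strip. Its second derivative is the negative of that of $f$ on those ends, and zero off them. On the other two faces $K_\Sigma$ is linear.

By (P), the restriction of $f+K$ to any face is a $C^1$ function whose second derivative vanishes off a finite set. It is therefore linear. It equals $b$ at the corners, and (3.5) follows.

By (2.3) and (2.4), $K=\int h\,\mu(dh)$ for a finite positive measure $\mu$ on a uniformly bounded family of tents. For any strategy, (3.5), Proposition 5, Fubini's theorem and Lemma 6 give

$$\mathbb E_xf(X(\tau))=b(x)-\int\mathbb E_xh(X(\tau))\,\mu(dh)\le b(x)-K(x). \tag{3.7}$$

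For $0<u<u_c$, the creases of the tent in (2.3) are the open segments dropped perpendicularly from $\xi(u)$ to the two faces at $c$. The vertical one lies in $V$ and the horizontal one in $H$. For $d_W<r<a_1-d_E$, the two tents in (2.4) have the single crease $\{r\}\times(0,a_2)$, which lies in $V$. The strip in Case 2 is symmetric.

Lemma 6 now gives equality in (3.7) for every strategy that is vertical on $V$ and horizontal on $H$. Lemma 7 provides such a strategy. ∎

**Proof of Corollary 3.** In local coordinates, $K_c$ vanishes unless $x_1<p_1^c$ and $x_2<p_2^c$. On $\Sigma$, therefore, $v=b-K_\Sigma$, which is linear from one end to the other. This proves (i).

In Case 3, for the same reason, $v=b$ on $Q$ and on the four segments. Consider the difference of two functions with the properties in (ii). Each vertex of $Q$ is interior to a segment joining $\partial D$ to another vertex. So the largest absolute value of the difference at the vertices is at most $\lambda$ times itself, for some $\lambda<1$. The difference is thus zero, which proves (ii).

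On $R_c$, the function $K_\Sigma$ is bilinear and the other corner terms vanish. Hence $v+K_c$ is bilinear there. By (3.6), in the interior of $R_c$ the derivative $\partial v/\partial x_1$ is continuous and

$$\frac{\partial^2v}{\partial x_1^2}=\gamma_1''(x_1)\Big(1-\frac{x_2}{\varphi(x_1)}\Big)^{+}. \tag{3.8}$$

The same holds with the coordinates exchanged. This proves the linearity in (iii), and it shows that $v$ is $C^1$ inside $R_c$. On the curve, the partial derivatives of $v$ are the slopes of the two linear segments ending there. By the chain rule,

$$d\theta=\frac{\theta-\gamma_2(\xi_2)}{\xi_1}\,d\xi_1+\frac{\theta-\gamma_1(\xi_1)}{\xi_2}\,d\xi_2 .$$

This is the first-order smooth fit equation of [4]. Dividing by $\xi_1\xi_2$ and integrating gives (2.6). ∎

**Proof of Corollary 4.** (i) By symmetry, assume that $F_S$ is strongly concave. If both inequalities were strict, the two strips would share a nonempty open rectangle. Apply Corollary 3(i) to each partition. On that rectangle, $v$ would be strictly concave in $x_1$ by Case 1 and linear in $x_1$ by Case 2, which is impossible.

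(ii) Theorem 2 holds for every $Q$ allowed by Proposition 1. Strict concavity implies that $\gamma_1''$ and $\gamma_2''$ vanish on no interval. By (3.8) and its symmetric counterpart, $v$ is then bilinear on no nonempty open subset of a corner rectangle. It is bilinear on $Q$. Hence $Q$ is the closure of the set of interior points near which $v$ is bilinear, and this set depends only on $v$. ∎
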